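\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=0.9in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Crit}{\mathcal{C}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\matA}{\mathbf{A}}
\newcommand{\matH}{\mathbf{H}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\dist}{\operatorname{dist}}
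\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Rmin}{\mathcal{R}_{\mathrm{min}}}
\newcommand{\Rcrit}{\mathcal{R}_{\mathrm{crit}}}
\newcommand{\Rman}{\mathcal{R}_{\mathrm{man}}}

\begin{document}

\title{Manifold Free Optimization from Noisy Samples:\\ Finding All Critical Points Without Learning the Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Methods for optimizing over a manifold that is known only through samples usually begin by estimating its geometry. When the sample points carry Gaussian noise of fixed variance, the manifold can be estimated at best at a logarithmic rate. In this paper, we show that optimization does not inherit this rate. Given $n$ noisy points of a $d$-dimensional $C^{k}$ manifold, and the values of a generic $C^{k}$ cost at the unobserved clean points, the global minimizer can be located at the rate $n^{-(k-1)/(2k-2+d)}$. All critical points, including the saddles, can be located at the rate $n^{-s/(2s+2d-2)}$ up to logarithms, where $s=\min\{k-1,2k-d\}$ and $k>d/2$. The estimators are weighted averages of the noisy points. They work for centered noise of any finite variance and unknown law, and with enough smoothness they also yield the Riemannian Hessian and the Morse index of each critical point. We prove that both exponents are minimax optimal, that no polynomial rate is possible for the set of critical points when $k\le d/2$, and that the manifold itself still requires exponentially many samples. We also determine the minimax exponents for every level of Gaussian noise in the cost values.
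\end{abstract}

\section{Introduction}

In many constrained optimization problems the feasible set is a low dimensional manifold for which there are examples but no equations. Consider
\begin{equation}\label{eq:problem}
\min_{\x\in\M}f(\x),
\end{equation}
where $\M$ is a closed $d$-dimensional submanifold of $\R^{D}$, and both $\M$ and $f$ are accessible only through samples. Shustin, Avron and Sober \cite{SAS} showed how to run Riemannian algorithms on Problem~\eqref{eq:problem}. They build approximate tangent spaces, retractions and gradients from the Manifold Moving Least-Squares (MMLS) projection \cite{SL}, and bound the gradient at the output in terms of the accuracy of these approximations. Their theory requires clean samples. Their experiments also use samples of the form
\begin{equation}\label{eq:model}
Z_{i}=X_{i}+\eta_{i},\qquad Y_{i}=f(X_{i})+\xi_{i},\qquad X_{i}\in\M,\quad i=1,\dots,n,
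\end{equation}
with independent Gaussian noise $\eta_{i}$ and $\xi_{i}$. They leave the analysis of noisy samples open, as well as the approximation of the Riemannian Hessian.

There is a basic obstacle to extending their argument. If the noise $\eta_{i}$ has a fixed variance, then estimating $\M$ is a Gaussian deconvolution problem, and the error cannot decay faster than a power of $1/\log n$ \cite{GPVW}. We show that this remains so even if the costs are observed exactly. Any guarantee that rests on a uniform approximation of $\M$ therefore needs exponentially many samples. The question is whether Problem~\eqref{eq:problem} is really that hard.

When the costs are accurate, it is not. An average of the $Z_{i}$ whose weights depend only on the $Y_{i}$ is not biased by the noise $\eta_{i}$. Such weights are constant on the level sets of $f$, so they seem unable to single out a point, except at the two ends of the range of $f$. However, weights that oscillate rapidly as a function of the cost cancel wherever the Riemannian gradient is nonzero. By the principle of stationary phase, what survives is concentrated at the critical points. These are exactly the points that an optimization method looks for, and they can be estimated far more accurately than the manifold that contains them. We turn this observation into estimators and prove that their rates are optimal.

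\begin{rem}[Where the cost is evaluated]
In Eq.~\eqref{eq:model}, as in the experiments of \cite{SAS}, the cost belongs to the clean point $X_{i}$. This describes a collection of objects whose performance is measured accurately while their coordinates are measured poorly. Knowing a formula for $f$ and evaluating it at $Z_{i}$ is a different model, to which our upper bounds do not apply.
\end{rem}

\subsection{Contributions}

Let $\M$ and $f$ be of class $C^{k}$ with $k>2$ and $d\ge2$, and let the sampling density be positive and of class $C^{k-1}$. Let $f$ be a Morse function with distinct critical values. The noise in the points has a fixed variance, and the noise in the costs has level $\tau\in[0,1]$. Our results for Gaussian noise are collected in Theorem~\ref{thm:main}. Up to factors $n^{o(1)}$, they are as follows.
\begin{itemize}
\item The minimax error for the global minimizer is $n^{-(k-1)/(2k-2+d)}+\tau^{(k-1)/2}$.
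\item If $k>d/2$, the minimax error for the set of all critical points is $n^{-s/(2s+2d-2)}+\tau^{s/2}$, where $s=\min\{k-1,2k-d\}$. If $k\le d/2$, no polynomial rate is possible. Thus there are two phase transitions, at $k=d/2$ and at $k=d-1$.
\item The minimax error for $\M$ is at least of order $(\log\log n/\log n)^{k}$, even when $\tau=0$.
\end{itemize}
For $\tau=0$, the bounds match up to constants for the minimizer, and also for the critical points when $k>d-1$. Both exponents tend to $1/2$ as $k\to\infty$. The terms in $\tau$ show that accuracy of the costs is necessary: Gaussian noise of fixed variance in both the points and the costs rules out every polynomial rate.

The upper bounds hold well beyond Gaussian noise. They only require $\eta_{i}$ to be centered with bounded variance, and they depend on $D$ only through $\E\|\eta_{i}\|^{2}$. If $s>2$, and the noise has a constant covariance and bounded fourth moments, we also recover the tangent space, the Riemannian Hessian and the Morse index at each critical point (Corollary~\ref{cor:hess}).

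\subsection{Related Work}

\paragraph{Optimization over Unknown Manifolds.}
The closest work is \cite{SAS}, described above. Kharitenko et al.\ \cite{KSDHD} obtain approximate retractions and tangent projections from the score of a Gaussian smoothing of the data distribution, with errors that vanish as the smoothing does. McPherson and Maggioni \cite{MM} compute Fr\'echet means from clean local samples, and review further work. Yim and Nanda \cite{YN} infer Morse and Conley indices from point samples. In Euclidean space, with clean points and noisy costs, the minimax rate for the minimizer is $n^{-(k-1)/(2k+d)}$, a result of Tsybakov; see \cite{AGT}. To our knowledge, no polynomial rate was known for Problem~\eqref{eq:problem} under Gaussian noise of fixed variance in the points.

\paragraph{Manifold Learning and Deconvolution.}
Logarithmic lower bounds under Gaussian noise are known for regression with errors in the variables \cite{FT}, for manifold estimation \cite{GPVW}, and for estimating a convex support \cite{BKY}. For small noise level $\sigma$, manifold fitting achieves errors of order roughly $\sigma^{2}$ \cite{YSLY,LY}. Large noise is treated in \cite{FILN,FGLMN}. The manifold and support estimators in these works do not use cost values. Two of our lower bounds rely on matching moments of Gaussian mixtures, a standard device; see \cite{WY}.

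\paragraph{Averages Weighted by the Cost.}
Representing a minimizer as a limit of Gibbs averages goes back to Pincus \cite{Pincus}. Dragomir, Portier and Priser \cite{DPP} analyze such averages of exactly known random points. Pait \cite{Pait} also considers complex exponents, which discount points where the gradient is large. That averaging covariates given the response tolerates measurement error is familiar from inverse regression \cite{CL}, and ratios such as $\E[Ze^{i\lambda Y}]/\E[e^{i\lambda Y}]$ are used for repeated measurements in \cite{Schennach}. Critical points cause singularities in the density of $f(X)$, as observed by Van Hove \cite{VH}, and singularities can be detected with wavelets \cite{Wang}. Our estimators combine these ideas with a high order bias correction. What is new is the recovery of all critical points from noisy locations, the separation from manifold estimation, and the minimax exponents.

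\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, $B_{r}(\x)$ for an open ball, $B_{r}\coloneqq B_{r}(0)$, and $d_{H}$ for the Hausdorff distance. For $\beta>0$, the $C^{\beta}$ norm bounds the derivatives up to order $m=\lceil\beta\rceil-1$ and the $(\beta-m)$-H\"older constant of the $m$-th derivative. In each dimension we fix a smooth, radially nonincreasing function $\chi\ge0$ which has compact support in $B_{1}$ and equals $1$ on $B_{1/2}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{The Class of Problems}

Fix integers $D>d\ge2$, and real numbers $k>2$ and $L\ge1$.

\begin{assumption}[Instances]\label{as:inst}
$\M\subset B_{L}$ is a compact $d$-dimensional submanifold of $\R^{D}$ without boundary, $f:\M\to\R$, and $\mu$ is a probability measure on $\M$. Moreover:
\begin{enumerate}
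\item For each $\x\in\M$ there is a parametrization $\varphi_{\x}:B_{1/L}\subset\R^{d}\to\M$ whose image contains $\M\cap B_{1/(2L)}(\x)$, such that $\varphi_{\x}(0)=\x$, $\mathrm{D}\varphi_{\x}(0)$ is an isometry, and $\|\varphi_{\x}(u)-\varphi_{\x}(v)\|\ge\|u-v\|/2$.
\item The maps $\varphi_{\x}$ and $f\circ\varphi_{\x}$ have $C^{k}$ norm at most $L$. In this chart $\mu$ has a density $p_{\x}\ge1/L$ with $C^{k-1}$ norm at most $L$.
\item Let $\Crit$ be the set of critical points of $f$. The values of $f$ at distinct points of $\Crit$ differ by at least $1/L$, and the Riemannian gradient satisfies $\|\grad f(\x)\|\ge\dist(\x,\Crit)/L$.
\end{enumerate}
\end{assumption}

A $C^{k}$ Morse function with distinct critical values on a closed $C^{k}$ submanifold, with a positive $C^{k-1}$ density, satisfies Assumption~\ref{as:inst} for all large $L$. Conversely, the assumption implies that there are at most $2L^{2}+1$ critical points, that they are $1/(2L^{2})$-separated, and that the singular values of the Hessian at each of them lie in $[1/L,L]$. We denote the global minimizer by $\x^{\star}$.

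\subsection{Noise and Minimax Risks}

\begin{assumption}[Noise]\label{as:noise}
We observe $(Z_{i},Y_{i})_{i=1}^{n}$ as in Eq.~\eqref{eq:model}, where $(X_{i},\eta_{i},\xi_{i})$ are independent copies of $(X,\eta,\xi)$ and $X\sim\mu$. We have $\E[\eta\mid X]=0$ and $\E[\|\eta\|^{2}\mid X]\le\nu^{2}$ for some $\nu\ge1$. The variable $\xi$ is independent of $(X,\eta)$ and satisfies $\E e^{|\xi|/\tau}\le3$, where $\tau=0$ means that $\xi=0$.
\end{assumption}

In the \emph{Gaussian model}, $X$, $\eta\sim\mathcal{N}(0,\sigma^{2}I_{D})$ and $\xi\sim\mathcal{N}(0,\tau^{2})$ are independent, $\sigma>0$ is fixed, and $\tau\in[0,1]$ may depend on $n$. This model satisfies Assumption~\ref{as:noise}.

\begin{defn}[Minimax risks]
In the Gaussian model, let
\[
\Rmin\coloneqq\inf_{\widehat{\x}}\sup\E\|\widehat{\x}-\x^{\star}\|,\qquad
\Rcrit\coloneqq\inf_{\widehat{\Crit}}\sup\E\,d_{H}(\widehat{\Crit},\Crit),\qquad
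\Rman\coloneqq\inf_{\widehat{\M}}\sup\E\,d_{H}(\widehat{\M},\M).
\]
The infima are over all estimators, and the suprema are over all instances satisfying Assumption~\ref{as:inst}.
\end{defn}

Throughout, $J\coloneqq\lceil k/2\rceil$ and $s\coloneqq\min\{k-1,2k-d\}$. When $d=2$ the density of $f(X)$ diverges logarithmically at the value of a saddle. To account for this, we set
\[
V(h)\coloneqq h,\quad n_{d}\coloneqq n\quad\text{if }d\ge3,\qquad\qquad
V(h)\coloneqq h\log(1/h),\quad n_{d}\coloneqq n/\log n\quad\text{if }d=2.
\]

\section{Optimization by Averaging}\label{sec:alg}

In this section we state two expansions and derive the estimators from them. Here, in Section~\ref{sec:conv} and in Appendix~\ref{app:proofs}, all constants, including $h_{0}$ and $T_{0}$, depend only on $d$, $k$, $L$ and the fixed choices in the algorithms. In particular they do not depend on $D$.

\subsection{Expansions at a Critical Point}

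A \emph{test function} is a map $\Phi$ from $\M$ to a Euclidean space with $\|\Phi\circ\varphi_{\x}\|_{C^{k}}\le C$ for all $\x$. We will only need $1$, $\x$, $\x\x^{\T}$ (with the Frobenius norm) and their translates. Given $\p\in\Crit$, we put $e=1$ if $\Phi(\p)=0$, and $e=0$ otherwise. The next two lemmas are proved in Appendix~\ref{app:proofs}.

\begin{lemma}[Decaying weights]\label{lem:laplace}
Let $\p=\x^{\star}$. There are bounded real coefficients $a'_{j}(\Phi)$, with $a'_{0}(\Phi)=a'_{0}(1)\Phi(\p)$ and $a'_{0}(1)\ge c$, such that for $0<T\le T_{0}$
\[
T^{-d/2}\,\E\left[\Phi(X)e^{-(f(X)-f(\p))/T}\right]=\sum_{j=0}^{J}a'_{j}(\Phi)T^{j}+O\left(T^{(k-2+e)/2}\right).
\]
\end{lemma}

With oscillating weights, the whole level set through $\p$ contributes to the remainder. Its size is
\[
\Err_{e}(h)\coloneqq h^{k-d/2}\int_{\sqrt{h}}^{1}\rho^{d-3-k+e}\,d\rho,
\]
where $\rho$ plays the role of the distance from $\p$. For small $h$, a direct calculation gives
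\begin{equation}\label{eq:err}
\Err_{1}(h)\asymp\begin{cases}h^{s/2},&k\ne d-1,\\ h^{s/2}\log(1/h),&k=d-1,\end{cases}
\qquad\text{and}\qquad h\,\Err_{0}(h)+h^{J+1}\le C\,\Err_{1}(h).
\end{equation}
Moreover, if $k>d/2$ then $\Err_{0}(h)\to0$ as $h\to0$.

\begin{lemma}[Oscillating weights]\label{lem:osc}
For each $\p\in\Crit$ there are bounded complex coefficients $a_{j}(\Phi)$, linear in $\Phi$, with $a_{0}(\Phi)=a_{0}(1)\Phi(\p)$ and $|a_{0}(1)|\ge c$, for which the following holds. Let $\omega$ be a smooth complex function supported in $[1,2]$, and let $\psi(y)=\int\omega(\lambda)e^{i\lambda y}d\lambda$. Let $h\le h_{0}$ and $t\in\R$, let $f(\p)$ be a critical value nearest to $t$, and put $\theta=(t-f(\p))/h$. Then
\begin{align}
h^{-d/2}\,\E\left[\Phi(X)\,\psi\Big(\frac{f(X)-t}{h}\Big)\right]&=\sum_{j=0}^{J}a_{j}(\Phi)h^{j}\int\omega(\lambda)e^{-i\lambda\theta}\lambda^{-d/2-j}d\lambda+O(\Err_{e}(h)),\label{eq:osc}\\
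\E\left|\psi\Big(\frac{f(X)-t}{h}\Big)\right|^{2}&\le C\,V(h).\label{eq:var}
\end{align}
The constants depend on $\omega$ only through bounds on finitely many of its derivatives. Finally, if $k>3$, then
\begin{equation}\label{eq:a1}
a_{1}\big((\x-\p)(\x-\p)^{\T}\big)=i\,a_{0}(1)\,\matH_{\p}^{+},
\end{equation}
where $\matH_{\p}^{+}\in\R^{D\times D}$ is the inverse of the Riemannian Hessian on $T_{\p}\M$, extended by zero on the normal space.
\end{lemma}

\subsection{The Algorithms}

By Lemma~\ref{lem:laplace}, the Gibbs average at temperature $T$ is nearly a polynomial in $T$ whose constant term is $\x^{\star}$. Algorithm~\ref{alg:min} extracts this term by Richardson extrapolation. It takes $O(nD)$ operations.

\begin{algorithm}[ht]
\caption{Global minimizer}\label{alg:min}
\begin{algorithmic}[1]
\STATE \textbf{Input:} samples $(Z_{i},Y_{i})_{i=1}^{n}$ and a bandwidth $h>0$.
\STATE \textbf{Compute} $\widehat{m}(T)=\sum_{i}Z_{i}e^{-Y_{i}/T}\big/\sum_{i}e^{-Y_{i}/T}$ for $T=h,2h,\dots,(J+1)h$.
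\STATE \textbf{Return} the projection $\widehat{\x}$ of $\sum_{l=1}^{J+1}(-1)^{l-1}\binom{J+1}{l}\widehat{m}(lh)$ onto $\overline{B_{L}}$.
\end{algorithmic}
\end{algorithm}

For the other critical points, fixed extrapolation weights do not work. The integrals in Eq.~\eqref{eq:osc} depend on the unknown offset $\theta$, so the weights must be learned from the data. Fix a smooth function $\omega\ge0$, supported in $[1,2]$ and not identically zero, and define
\begin{equation}\label{eq:stats}
\psi_{m}(y)\coloneqq\int\omega(\lambda)\lambda^{-m}e^{i\lambda y}d\lambda,\qquad
\widehat{A}_{m}(t)\coloneqq\frac{1}{n}\sum_{r=1}^{n}\psi_{m}\Big(\frac{Y_{r}-t}{h}\Big),\qquad
\widehat{B}_{m}(t)\coloneqq\frac{1}{n}\sum_{r=1}^{n}\psi_{m}\Big(\frac{Y_{r}-t}{h}\Big)Z_{r}.
\end{equation}
Let $\widehat{\matA}(t)$ be the Hankel matrix $(\widehat{A}_{l+j}(t))_{l,j=0}^{J}$. We will see that it is large only near a critical value, and that there it can be inverted stably. Algorithm~\ref{alg:crit} uses it both to detect the critical values and to remove the bias. The scan takes $O(n/h)$ evaluations of the functions $\psi_{m}$, and each critical point then takes $O(nD)$ operations.

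\begin{algorithm}[ht]
\caption{All critical points}\label{alg:crit}
\begin{algorithmic}[1]
\STATE \textbf{Input:} samples $(Z_{i},Y_{i})_{i=1}^{n}$, a bandwidth $h>0$ and a threshold $\kappa>0$.
\STATE \textbf{Accept} $t\in h\mathbb{Z}\cap[-L-1,L+1]$ if the smallest singular value of $\widehat{\matA}(t)$ is at least $\kappa h^{d/2}$.
\STATE \textbf{Keep} an accepted $t$ if no accepted point lies in $[t-1/(2L),t)$.
\STATE \textbf{Solve}, for each kept $t$, the system $\sum_{j=0}^{J}\widehat{A}_{l+j}(t)\,\widehat{\bb}_{j}=\widehat{B}_{l}(t)$, $l=0,\dots,J$, for $\widehat{\bb}_{0},\dots,\widehat{\bb}_{J}\in\mathbb{C}^{D}$.
\STATE \textbf{Return} the set $\widehat{\Crit}$ of projections of the points $\operatorname{Re}\widehat{\bb}_{0}$ onto $\overline{B_{L}}$ (or $\{0\}$ if no $t$ is kept).
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}

In this section we bound the distance from the outputs to the exact critical points. This implies the usual optimization guarantees. If an output is within $\Delta$ of a critical point, then at its nearest point on $\M$ the Riemannian gradient is $O(\Delta)$, and the cost is within $O(\Delta^{2})$ of the critical value.

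\subsection{The Global Minimizer}

\begin{thm}[Error of Algorithm~\ref{alg:min}]\label{thm:min}
Under Assumptions~\ref{as:inst} and~\ref{as:noise}, if $16\tau\le h\le h_{0}$, then
\[
\E\|\widehat{\x}-\x^{\star}\|\le C\left(h^{(k-1)/2}+\frac{\nu}{\sqrt{nh^{d/2}}}\right).
\]
\end{thm}

\begin{proof}
Let $m(T)\coloneqq\E[Xe^{-f(X)/T}]/\E[e^{-f(X)/T}]$. Apply Lemma~\ref{lem:laplace} to $\Phi=\x-\x^{\star}$ and to $\Phi=1$, and divide. The first expansion has no constant term, so the remainder $O(T^{(k-2)/2})$ of the second is multiplied by $O(T+T^{(k-1)/2})$. Hence
\[
m(T)=P(T)+O(T^{(k-1)/2}),
\]
where $P$ is a polynomial of degree at most $J$ with $P(0)=\x^{\star}$. The finite difference of order $J+1$ of $P$ vanishes, that is, $\sum_{l=1}^{J+1}(-1)^{l-1}\binom{J+1}{l}P(lh)=P(0)$. This gives the first term of the bound.

Now fix $T=lh$, and let $W_{i}\coloneqq e^{-(Y_{i}-f(\x^{\star}))/T}$. Since $T\ge16\tau$, we have $\E e^{-\xi/T}\ge1/3$ and $\E e^{-2\xi/T}\le3$. By Lemma~\ref{lem:laplace}, $\E W_{i}\ge ch^{d/2}$ and $\E W_{i}^{2}\le Ch^{d/2}$. Write
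\[
\widehat{m}(T)-m(T)=\frac{n^{-1}\sum_{i}W_{i}(Z_{i}-m(T))}{n^{-1}\sum_{i}W_{i}}.
\]
By Assumption~\ref{as:noise}, the numerator has mean zero and second moment at most $C\nu^{2}h^{d/2}/n$. By Chebyshev's inequality, each of the $J+1$ denominators is at least half of its mean, except with probability $\min\{1,C/(nh^{d/2})\}\le C/\sqrt{nh^{d/2}}$. On the exceptional event the error is at most $2L$. Off this event, the stochastic error contributes at most $C\nu/\sqrt{nh^{d/2}}$ in expectation, and the projection does not increase the error.
\end{proof}

\subsection{All Critical Points}

\begin{thm}[Error of Algorithm~\ref{alg:crit}]\label{thm:crit}
Let $k>d/2$, and let $\kappa$ be a sufficiently small constant. Under Assumptions~\ref{as:inst} and~\ref{as:noise}, if $16\tau\le h\le h_{0}$, then
\[
\E\,d_{H}(\widehat{\Crit},\Crit)\le C\left(\Err_{1}(h)+\nu\sqrt{\frac{V(h)}{nh^{d}}}+\pi_{n}\right),\qquad\text{where}\quad\pi_{n}\coloneqq\frac{C}{h}\exp\left(-\frac{c\,nh^{d}}{V(h)}\right).
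\]
With probability at least $1-\pi_{n}$, the algorithm keeps exactly one $t$ for each critical point.
\end{thm}

\begin{proof}
Fix a grid point $t$, and let $\p$ and $\theta$ be as in Lemma~\ref{lem:osc}. Write $\Psi_{m}\coloneqq\psi_{m}((Y-t)/h)$, $A_{m}\coloneqq\E\Psi_{m}$ and $\matA(t)\coloneqq(A_{l+j})_{l,j=0}^{J}$.

\emph{Step 1: noise in the costs.} Averaging $\Psi_{m}$ over $\xi$ amounts to replacing $Y$ by $f(X)$ and $\omega$ by
\[
\omega_{h}(\lambda)\coloneqq\omega(\lambda)\,\E e^{i\lambda\xi/h}.
\]
Since $\E|\xi/h|^{j}\le3\,j!$, each derivative of $\omega_{h}$ is bounded uniformly in $h$. Put $\gamma_{m}\coloneqq\int\omega_{h}(\lambda)e^{-i\lambda\theta}\lambda^{-d/2-m}d\lambda$. Applying Lemma~\ref{lem:osc} with $\omega_{h}(\lambda)\lambda^{-m}$ gives, for $m\le2J$,
\begin{equation}\label{eq:pop}
h^{-d/2}\,\E[\Phi(X)\Psi_{m}]=\sum_{r=0}^{J}a_{r}(\Phi)h^{r}\gamma_{m+r}+O(\Err_{e}(h)).
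\end{equation}
Since Eq.~\eqref{eq:var} is uniform in $t$, conditioning on $\xi$ gives $\E|\Psi_{m}|^{2}\le CV(h)$.

\emph{Step 2: a linear relation.} Given $\Phi$, set $\beta_{0}\coloneqq\Phi(\p)$, and define $\beta_{1},\dots,\beta_{J}$ by the triangular system
\[
a_{r}\big(\Phi-\Phi(\p)\big)=\sum_{j=1}^{r}\beta_{j}\,a_{r-j}(1),\qquad r=1,\dots,J.
\]
The $\beta_{j}$ are linear in $\Phi$, and they are bounded because $|a_{0}(1)|\ge c$. Expand $\E[(\Phi(X)-\Phi(\p))\Psi_{l}]$ by Eq.~\eqref{eq:pop} with $e=1$, and expand $\sum_{j=1}^{J}h^{j}\beta_{j}A_{l+j}$ by Eq.~\eqref{eq:pop} with $e=0$. The terms $h^{r}\gamma_{l+r}$ with $r\le J$ agree. The remainders are $h^{d/2}O(\Err_{1}+h\Err_{0}+h^{J+1})$. By Eq.~\eqref{eq:err},
\begin{equation}\label{eq:relation}
\E[\Phi(X)\Psi_{l}]=\sum_{j=0}^{J}A_{l+j}\,h^{j}\beta_{j}+O\big(h^{d/2}\Err_{1}(h)\big),\qquad l=0,\dots,J.
\end{equation}

\emph{Step 3: detection.} By Eq.~\eqref{eq:pop}, $h^{-d/2}\matA(t)=a_{0}(1)\,\Gamma+o(1)$ as $h\to0$, uniformly in $t$, where $\Gamma\coloneqq(\gamma_{l+j})_{l,j=0}^{J}$. Suppose that $|\theta|\le1/2$. Since $\E|\xi|\le2\tau\le h/8$, for $\lambda\in[1,2]$ we have
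\[
\operatorname{Re}\big(e^{-i\lambda\theta}\,\E e^{i\lambda\xi/h}\big)\ge\cos1-\tfrac14>\tfrac14 .
\]
Thus, for every $w\in\mathbb{C}^{J+1}$,
\[
\operatorname{Re}(w^{*}\Gamma w)\ge\frac14\int\omega(\lambda)\lambda^{-d/2}\Big|\sum_{j}w_{j}\lambda^{-j}\Big|^{2}d\lambda\ge c\|w\|^{2}.
\]
So, for small $\kappa$ and $h_{0}$, the smallest singular value of $\matA(t)$ is at least $2\kappa h^{d/2}$ whenever $|\theta|\le1/2$. On the other hand, integration by parts gives $\|\Gamma\|\le C/|\theta|$. After decreasing $h_{0}$, there is a constant $\Theta$ such that $\|\matA(t)\|\le\kappa h^{d/2}/2$ whenever $|\theta|>\Theta$.

Let $\Omega$ be the event that $\|\widehat{\matA}(t)-\matA(t)\|<\kappa h^{d/2}/2$ at all $O(1/h)$ grid points. The variables $\Psi_{m}$ are bounded and have variance at most $CV(h)$, and $h^{d/2}\le V(h)$. Bernstein's inequality and a union bound give $\Prob(\Omega^{c})\le\pi_{n}$. On $\Omega$, the grid point nearest to each critical value is accepted, and every accepted point is within $\Theta h$ of a critical value. We may assume that $2\Theta h_{0}<1/(2L)$. Then exactly one point is kept for each critical value.

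\emph{Step 4: location.} Take $\Phi=\x$, so that $\beta_{0}=\p$ and $\E[Z\Psi_{l}]=\E[X\Psi_{l}]$. The residual
\[
\widehat{B}_{l}(t)-\sum_{j=0}^{J}\widehat{A}_{l+j}(t)\,h^{j}\beta_{j}
\]
is an average of $n$ independent copies of $Z\Psi_{l}-\sum_{j}h^{j}\beta_{j}\Psi_{l+j}$. This variable has mean $O(h^{d/2}\Err_{1}(h))$ by Eq.~\eqref{eq:relation}, and second moment at most $C\nu^{2}V(h)$. The errors $\widehat{\bb}_{j}-h^{j}\beta_{j}$ are obtained by applying $\widehat{\matA}(t)^{-1}$ to the residuals, and this matrix has norm at most $\kappa^{-1}h^{-d/2}$ at an accepted point. On $\Omega$, the kept points belong to the deterministic set of grid points with $|\theta|\le\Theta$, which has bounded size. Summing over this set gives
\begin{equation}\label{eq:coef}
\E\Big[\mathbf{1}_{\Omega}\max_{t\text{ kept}}\max_{j}\|\widehat{\bb}_{j}-h^{j}\beta_{j}\|^{2}\Big]\le C\Big(\Err_{1}(h)^{2}+\frac{\nu^{2}V(h)}{nh^{d}}\Big).
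\end{equation}
The case $j=0$ bounds the Hausdorff distance on $\Omega$. Off $\Omega$ this distance is at most $2L$.
\end{proof}

\begin{rem}[Laplace noise of fixed size in the costs]
The noise in the costs need not be small if its characteristic function decays slowly. Let $\xi$ have the Laplace law with a fixed scale $b>0$. Then $\omega_{h}(\lambda)=h^{2}\omega(\lambda)/(h^{2}+b^{2}\lambda^{2})$. Steps 1 to 3 apply to $h^{-2}\omega_{h}$, so all the expectations acquire a factor $h^{2}$, while the variance bound is unchanged. With the threshold $\kappa h^{d/2+2}$, Theorem~\ref{thm:crit} holds with $nh^{d+4}$ in place of $nh^{d}$ and with constants depending on $b$. This is again a polynomial rate. We do not claim that it is optimal.
\end{rem}

\subsection{Second-Order Information}

At a kept point $t$, replace $Z_{r}$ by $Z_{r}Z_{r}^{\T}$ in Eq.~\eqref{eq:stats}, and solve the same linear system to obtain matrices $\widehat{S}_{0},\dots,\widehat{S}_{J}$. Define
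\[
\widehat{G}\coloneqq h^{-1}\operatorname{Im}\big(\widehat{S}_{1}-\widehat{\bb}_{0}\widehat{\bb}_{1}^{\T}-\widehat{\bb}_{1}\widehat{\bb}_{0}^{\T}\big).
\]

\begin{corollary}[Hessians]\label{cor:hess}
In the setting of Theorem~\ref{thm:crit}, let $s>2$. Suppose that $\E[\eta\eta^{\T}\mid X]$ is a constant, possibly unknown, matrix $\Sigma$, and that $\E[\|\eta\|^{4}\mid X]\le\nu^{4}$. Put $\Delta\coloneqq\Err_{1}(h)+\nu^{2}\sqrt{V(h)/(nh^{d})}$, and let $1\le u\le1/\Delta$. With probability at least $1-\pi_{n}-Cu^{-2}$, for every $\p\in\Crit$ the corresponding matrix satisfies
\[
\|\widehat{G}-\matH_{\p}^{+}\|_{F}\le Cu\Delta/h .
\]
\end{corollary}

\begin{proof}
We have $\E[ZZ^{\T}\Psi_{l}]=\E[XX^{\T}\Psi_{l}]+\Sigma A_{l}$. So Eq.~\eqref{eq:relation} holds for $ZZ^{\T}$ with the coefficients of $\Phi=\x\x^{\T}$, except that $\Sigma$ is added to $\beta_{0}$. Step 4 then gives Eq.~\eqref{eq:coef} for the $\widehat{S}_{j}$, with $\nu^{4}$ in place of $\nu^{2}$. By Markov's inequality, with the stated probability all coefficients are estimated to within $u\Delta\le1$. The functional $\beta_{1}$ is linear and vanishes on constants, and $s>2$ implies $k>3$. Therefore, by Eq.~\eqref{eq:a1},
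\[
\beta_{1}(\x\x^{\T})-\p\,\beta_{1}(\x)^{\T}-\beta_{1}(\x)\,\p^{\T}=\beta_{1}\big((\x-\p)(\x-\p)^{\T}\big)=i\,\matH_{\p}^{+}.
\]
Multiplying by $h$ and substituting the estimates proves the claim.
\end{proof}

For fixed $\nu$ and $h=n_{d}^{-1/(s+d-1)}\ge16\tau$, the ratio $\Delta/h$ is of order $n^{-(s-2)/(2s+2d-2)}$ up to logarithms. The nonzero eigenvalues of $\matH_{\p}^{+}$ have modulus at least $1/L$. Hence the eigenvalues of $\widehat{G}$ of modulus above $1/(2L)$, together with their eigenvectors, estimate $T_{\p}\M$ and the Hessian at this rate. With probability tending to one, the number of negative ones among them is the Morse index. In particular, local minima can be told apart from saddles.

\section{Lower Bounds}\label{sec:lower}

In this section we work in the Gaussian model and apply Le Cam's two-point method (Lemma~\ref{lem:lecam}). Constants may now also depend on $D$, $\sigma$ and a given $\varepsilon>0$, but not on $n$ or $\tau$. We assume that $L\ge L_{0}(d,k)$ and that $n$ is large, and $c_{0}$ denotes a sufficiently small constant.

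Fix a smooth closed hypersurface of $\R^{d+1}\subset\R^{D}$ that contains the flat disc $\{(u,0):u\in\R^{d},\ \|u\|\le1\}$, and give it the uniform measure. Fix on it a smooth Morse function with distinct critical values that equals a quadratic form $Q(u)$ on the disc. We use two such \emph{base instances}:
\begin{itemize}
\item the \emph{minimum instance}, where $Q(u)=\|u\|^{2}$ and the cost is positive off the disc;
\item the \emph{saddle instance}, where $Q(u)=u_{1}u_{2}+\|u''\|^{2}$ and $u''\coloneqq(u_{3},\dots,u_{d})$.
\end{itemize}
Both are obtained by extending $Q$ smoothly and perturbing the extension generically off the disc. Nondegenerate critical points are stable. So Assumption~\ref{as:inst} continues to hold after any sufficiently small $C^{k}$ perturbation of the embedding and the cost, and $C^{k-1}$ perturbation of the density. If the perturbation is supported inside the disc, then the disc still contains exactly one critical point, and the others do not move.

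Let $N_{z}(\x)$ be the density of $\mathcal{N}(\x,\sigma^{2}I_{D})$ at $z$. For $\|\x\|\le L$ we have $N_{z}(\x)\ge\Lambda_{-}(z)$, and the $\x$-derivatives of $N_{z}$ up to any fixed order are at most $\Lambda_{+}(z)$, where
\begin{equation}\label{eq:env}
\Lambda_{\pm}(z)\coloneqq\exp\Big(-\frac{\|z\|^{2}}{2\sigma^{2}}\pm C(1+\|z\|)\Big),\qquad\int\frac{\Lambda_{+}^{2}}{\Lambda_{-}}\,dz<\infty .
\end{equation}
Adding noise to the costs cannot increase total variation, so a bound on it for $\tau=0$ holds for every $\tau$.

\subsection{Moving a Critical Point}

\begin{lemma}[Effect of the sample size]\label{lem:lowA}
We have $\Rmin\ge c\,n^{-(k-1)/(2k-2+d)}$ and $\Rcrit\ge c\,n_{d}^{-(k-1)/(2k+2d-4)}$.
\end{lemma}

\begin{proof}
We may take $\tau=0$. Let $r$ be small, $\delta\coloneqq c_{0}r^{k-1}$, and $F(u)\coloneqq u+\delta\chi(u/r)e_{1}$. This is a diffeomorphism that equals the identity outside $B_{r}$, and $\det\mathrm{D}F=1+O(\delta/r)$. In either base instance, replace the cost on the disc by
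\[
f_{+}(u)\coloneqq Q(F^{-1}(u))\qquad\text{or}\qquad f_{-}(u)\coloneqq f_{+}(-u).
\]
Rescaling by $r$ shows that $\|f_{\pm}-Q\|_{C^{k}}\le C\delta r^{1-k}=Cc_{0}$. The critical points in the disc are $\pm\delta e_{1}$.

Let $q_{\pm}(z,y)$ be the densities of one observation, and put $O_{z}(u)\coloneqq N_{z}(u,0)-N_{z}(-u,0)$. For fixed $z$, and up to the constant sampling density, $q_{+}-q_{-}$ is the density of the push-forward of $O_{z}(u)\mathbf{1}_{B_{r}}\,du$ under $f_{+}$. Equivalently, it comes from the push-forward of $O_{z}(F(u))\det\mathrm{D}F(u)\mathbf{1}_{B_{r}}\,du$ under $Q$. As $O_{z}$ is odd and $Q$ is even, we may subtract $O_{z}(u)$ from this integrand without changing the result. On $B_{r}$ we have $|O_{z}|\le Cr\Lambda_{+}(z)$, and so
\[
|O_{z}(F(u))\det\mathrm{D}F(u)-O_{z}(u)|\le C\delta\Lambda_{+}(z).
\]
Let $g_{r}(y)=r^{d-2}g_{1}(y/r^{2})$ be the density of the push-forward of Lebesgue measure on $B_{r}$ under $Q$. We have shown that $|q_{+}-q_{-}|\le C\delta\Lambda_{+}(z)g_{r}(y)$. The contribution of the disc alone gives $q_{-}\ge c\Lambda_{-}(z)g_{1}(y)$. By Eq.~\eqref{eq:env}, the chi-squared divergence satisfies
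\[
D_{\chi^{2}}(q_{+}\|q_{-})\le C\delta^{2}\int\frac{g_{r}(y)^{2}}{g_{1}(y)}\,dy .
\]

In the minimum instance we use $g_{r}\le g_{1}$, so the integral is at most $Cr^{d}$. The choice $r=n^{-1/(2k-2+d)}$ gives $nD_{\chi^{2}}\le Cc_{0}^{2}$, which proves the first bound.

In the saddle instance, $g_{1}$ is supported in $[-1,1]$. For $d\ge3$ it is bounded, since the dyadic annulus of radius $\rho$ contributes $O(\rho^{d-2})$, and it is bounded below near $0$, since $\{Q=0\}$ has regular points. For $d=2$, direct integration gives $g_{1}(y)\le2\log(1/|y|)$, and $g_{1}(y)\ge c\log(1/|y|)$ near $0$. Put $h=r^{2}$. In both cases $\int g_{r}^{2}\le Ch^{d-1}$, and $g_{1}\ge cV(h)/h$ on the support of $g_{r}$. Hence $D_{\chi^{2}}\le Cc_{0}^{2}h^{k-1+d}/V(h)$. The choice $h=n_{d}^{-1/(k+d-2)}$ proves the second bound.
\end{proof}

\begin{lemma}[Effect of noise in the costs]\label{lem:lowB}
For every $\varepsilon>0$, both $\Rmin$ and $\Rcrit$ are at least $c\,n^{-(k-1)\varepsilon}\tau^{(k-1)/2}$.
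\end{lemma}

\begin{proof}
Assume $\tau>0$, and put $r\coloneqq\sqrt{\tau}/2$ and $\rho\coloneqq rn^{-\varepsilon}$. In the minimum instance, replace the cost on the disc by $\|u\|^{2}\pm a(u)$, where
\[
a(u)\coloneqq c_{0}\rho^{k}\chi(u/r)\sin(u_{1}/\rho),\qquad\|a\|_{C^{k}}\le Cc_{0}.
\]
The minimizers are $\mp x e_{1}$, where $2x=c_{0}\rho^{k-1}\cos(x/\rho)$. Since $|x|/\rho\le1$, we get $x\ge c_{0}\rho^{k-1}/4$.

Let $A$ be any measurable set of values of one observation, and let $S(u,y)\coloneqq\Prob\big(((u,0)+\eta,\,y+\xi)\in A\big)$. Differentiating the Gaussian densities gives $|\partial_{u}^{\alpha}\partial_{y}^{j}S|\le C_{\alpha,j}\tau^{-j}$. The probabilities of $A$ in the two instances differ by a constant times $r^{d}\int\Xi(v,n^{\varepsilon}v_{1})\,dv$, where
\[
\Xi(v,\theta)\coloneqq S\big(rv,\ r^{2}\|v\|^{2}+c_{0}\rho^{k}\chi(v)\sin\theta\big)-S\big(rv,\ r^{2}\|v\|^{2}-c_{0}\rho^{k}\chi(v)\sin\theta\big).
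\]
Because $\rho^{k}\le r^{2}\le\tau$, each derivative of $\Xi$ is bounded independently of $A$, $\tau$ and $n$. Moreover, $\Xi$ vanishes for $v\notin B_{1}$, and it is odd and $2\pi$-periodic in $\theta$. Its Fourier series in $\theta$ therefore has no constant term. Integrating each term by parts $K$ times in $v_{1}$ bounds the integral by $C_{K}n^{-K\varepsilon}$. For $K\ge2/\varepsilon$, the total variation between single observations is $O(n^{-2})$.
\end{proof}

\subsection{Hiding a Saddle in Its Level Set}

When $k<d-1$, the bias of Algorithm~\ref{alg:crit} comes mostly from the regular part of the level set. We now show that no estimator avoids this. We move a saddle, and then cancel the effect by changing the sampling density elsewhere on the same level sets.

\begin{lemma}[Effect of low smoothness]\label{lem:lowC}
Let $d\ge3$ and $k>d/2$. For every $\varepsilon>0$,
\[
\Rcrit\ge c\,n^{-(3k+1)\varepsilon}\left(n^{-(2k-d)/(4k-2)}+\tau^{k-d/2}\right).
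\]
The two instances that give this bound are perturbations of the saddle instance that tend to zero, in $C^{k}$ for the embedding and in $C^{k-1}$ for the density.
\end{lemma}

\begin{proof}
Fix an integer $K\ge2/\varepsilon$, and put
\[
\rho\coloneqq n^{-\varepsilon},\qquad h\coloneqq\max\{n^{-1/(2k-1)},\ \rho\tau\},\qquad\alpha\coloneqq\rho^{k}h^{k-d/2}.
\]
We use the variable $v=u/\rho$, and disintegrate Lebesgue measure as $dv=d\lambda_{t}\,dt$ with $\lambda_{t}$ carried by $\{Q(v)=t\}$. Since $d\ge3$, the $\lambda_{t}$-measure of a fixed bounded set is bounded uniformly in $t$.

\emph{Step 1: the manifolds.} For $j=0,\dots,K$, let
\[
U_{j}\coloneqq\{v:\ |Q(v)|<3,\ |v_{2}-2j-3|<1/2,\ \|v''\|<1\}.
\]
These sets are bounded, their closures are disjoint from each other and from $\overline{B_{1}}$, and $(Q,v_{2},v'')$ are coordinates on each of them. Fix a smooth compactly supported $W$ with $W=0$ on $B_{1}$ and $W=j$ on $U_{j}$. In the saddle instance, replace the disc by the graph of
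\[
u\mapsto\rho^{k+1}W(u/\rho)\quad\text{(instance 0)},\qquad\qquad u\mapsto\rho^{k+1}(W+\alpha\chi)(u/\rho)\quad\text{(instance 1)}.
\]
The cost at the point above $u$ remains $Q(u)$. Both graphs have $C^{k}$ norm $O(\rho)$. The two saddles are at distance $\rho^{k+1}\alpha=\rho^{2k+1}h^{k-d/2}$, which is at least of the claimed order. In instance 0, $u$ keeps its constant density $p_{0}$. In instance 1 it has the density $p_{0}(1-w(u/\rho))$, where $w$ is supported in $\bigcup_{j}U_{j}$ and is constructed in Step 3.

\emph{Step 2: the moments to be cancelled.} Let $\ell_{0},\dots,\ell_{K}$ be the Lagrange polynomials for the nodes $0,\dots,K$, and put $b_{j}\coloneqq\ell_{j}(\alpha\chi)-\ell_{j}(0)$. Each $b_{j}$ is supported in $B_{1}$, each of its derivatives is $O(\alpha)$, and $\sum_{j}b_{j}=0$. For any polynomial $P$ on $\R^{d+1}$ of degree at most $K$,
\begin{equation}\label{eq:lagrange}
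P(v,\alpha\chi(v))-P(v,0)=\sum_{j=0}^{K}b_{j}(v)P(v,j).
\end{equation}
Let $\mathcal{B}$ be the set of monomials in $v$ of degree at most $K$ that are not divisible by $v_{1}v_{2}$. On $\{Q=t\}$ we may repeatedly substitute $v_{1}v_{2}=t-\|v''\|^{2}$. This writes any polynomial of degree at most $K$ as a combination of $\mathcal{B}$ whose coefficients are polynomials in $t$.

For $m\in\mathcal{B}$, let $g_{jm}(t)\coloneqq\int b_{j}m\,d\lambda_{t}$. This function is supported in $[-1,1]$. Its Fourier transform at the frequency $\zeta$ is $\int b_{j}m\,e^{-i\zeta Q}dv$, which is $O(\alpha(1+|\zeta|)^{-d/2})$ by Lemma~\ref{lem:sp}. Split $g_{jm}=g_{jm}^{\mathrm{lo}}+g_{jm}^{\mathrm{hi}}$, where the first part is obtained with the Fourier multiplier $\chi(h\zeta)$. Since $k>d/2$,
\begin{equation}\label{eq:split}
\|g_{jm}^{\mathrm{lo}}\|_{C^{k-1}}\le C\alpha\int_{|\zeta|\le1/h}(1+|\zeta|)^{k-1-d/2}d\zeta\le C\rho^{k},\qquad
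\|g_{jm}^{\mathrm{hi}}\|_{L^{2}}^{2}\le C\alpha^{2}h^{d-1}=C\rho^{2k}h^{2k-1}.
\end{equation}
Furthermore, $g_{jm}^{\mathrm{hi}}$ has no frequencies below $1/(2h)$. So it is the $K$-th derivative of a function with $L^{2}$ norm $O(h^{K})$.

\emph{Step 3: the density.} We claim that $\mathcal{B}$ is linearly independent on every nonempty open subset of $\{Q=t,\ v_{2}>0\}$. A combination of $\mathcal{B}$ has the form $\sum_{a\ge1}v_{1}^{a}P_{a}(v'')+\sum_{a\ge0}v_{2}^{a}\widetilde{P}_{a}(v'')$. Substituting $v_{1}=(t-\|v''\|^{2})/v_{2}$ gives a Laurent polynomial in $v_{2}$ with coefficients $(t-\|v''\|^{2})^{a}P_{a}$ and $\widetilde{P}_{a}$. Since $d\ge3$, the polynomial $t-\|v''\|^{2}$ is nonzero, and the claim follows.

Choose a smooth bump $\chi_{j}(v_{2},v'')\ge0$, not identically zero, with compact support in the range of $(v_{2},v'')$ on $U_{j}$. The Gram matrix $\big(\int\chi_{j}\,mm'\,d\lambda_{t}\big)_{m,m'\in\mathcal{B}}$ is smooth in $t\in[-3,3]$, and it is positive definite by the claim. Let $(w_{jm}(t))_{m}$ be its inverse applied to $(g_{jm}^{\mathrm{lo}}(t))_{m}$. Put $\vartheta(t)\coloneqq\chi(t/2)$, which equals $1$ on $[-1,1]$, and define on $U_{j}$
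\[
w(v)\coloneqq\vartheta(Q(v))\,\chi_{j}(v_{2},v'')\sum_{m\in\mathcal{B}}w_{jm}(Q(v))\,m(v).
\]
By construction,
\begin{equation}\label{eq:match}
\int_{U_{j}}w\,m\,d\lambda_{t}=\vartheta(t)g_{jm}^{\mathrm{lo}}(t)=g_{jm}(t)-\vartheta(t)g_{jm}^{\mathrm{hi}}(t).
\end{equation}
For the monomial $m=1$ we have $\sum_{j}g_{jm}=0$, and hence $\sum_{j}g_{jm}^{\mathrm{lo}}=0$. Thus $\int w\,dv=0$. By Eq.~\eqref{eq:split}, $w(\cdot/\rho)$ has $C^{k-1}$ norm $O(\rho)$. So instance 1 carries an admissible probability measure.

\emph{Step 4: the observations.} Let $q_{0}(z,t)$ and $q_{1}(z,t)$ be the densities of $(Z,f(X)/\rho^{2})$, and put $\widetilde{N}_{z}(v,y)\coloneqq N_{z}(\rho v,\rho^{k+1}y)$. Then
\[
q_{1}-q_{0}=p_{0}\rho^{d}\left[\int\big(\widetilde{N}_{z}(v,\alpha\chi(v))-\widetilde{N}_{z}(v,0)\big)d\lambda_{t}-\sum_{j}\int_{U_{j}}w(v)\widetilde{N}_{z}(v,j)\,d\lambda_{t}\right],
\]
which vanishes for $|t|>3$. Replace $\widetilde{N}_{z}$ by its Taylor polynomial of degree $K$ at the origin. On the bounded set involved, the error is $O(\rho^{K}\Lambda_{+}(z))$. By Eq.~\eqref{eq:lagrange} and Eq.~\eqref{eq:match},
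\begin{equation}\label{eq:diff}
q_{1}-q_{0}=p_{0}\rho^{d}\left[\sum_{j,m}P_{jm}(z,t)\,\vartheta(t)\,g_{jm}^{\mathrm{hi}}(t)+O\big(\rho^{K}\Lambda_{+}(z)\big)\mathbf{1}_{|t|\le3}\right],
\end{equation}
where the $P_{jm}$ are polynomials in $t$ of bounded degree with coefficients $O(\Lambda_{+}(z))$.

Suppose first that $h=n^{-1/(2k-1)}$. The density of the cost is bounded below near $0$, so $q_{0}\ge c\rho^{2}\Lambda_{-}(z)$ for $|t|\le3$. By Eq.~\eqref{eq:env}, Eq.~\eqref{eq:split} and Eq.~\eqref{eq:diff},
\[
D_{\chi^{2}}(q_{1}\|q_{0})\le C\big(\rho^{2k}h^{2k-1}+\rho^{2K}\big)=o(1/n).
\]

Suppose now that $h=\rho\tau$. The noise in the costs convolves $q_{1}-q_{0}$ in $t$ with a Gaussian density of standard deviation $\tau/\rho^{2}\ge\tau$. The derivatives of this density of order at most $K$ have $L^{1}$ norm $O(\tau^{-K})$. By the end of Step 2 and the Leibniz rule, each term of the sum in Eq.~\eqref{eq:diff} is a sum of $t$-derivatives, of order at most $K$, of functions with $L^{1}(dt)$ norm $O(h^{K}\Lambda_{+}(z))$. Moving the derivatives onto the Gaussian bounds the total variation by $C((h/\tau)^{K}+\rho^{K})=O(n^{-2})$. In both cases Lemma~\ref{lem:lecam} applies.
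\end{proof}

\subsection{Estimating the Manifold}

The next lemma shows that exact costs do not remove the logarithmic barrier of \cite{GPVW}. As there, we compare two manifolds that oscillate in opposite phases. Here the oscillation runs along the level sets of the cost.

\begin{lemma}[The manifold remains hard]\label{lem:lowD}
We have $\Rman\ge c\,(\log\log n/\log n)^{k}$. This holds even if $\tau=0$ and $f$ is a known linear function.
\end{lemma}

\begin{proof}
Let $m\coloneqq\lceil5\log n/\log\log n\rceil$ and $\delta\coloneqq c_{0}m^{-k}$. Let $u=(u',u_{d+1})$ be uniform on the unit sphere of $\R^{d+1}$, and put
\[
a(u)\coloneqq\operatorname{Re}(u_{1}+iu_{2})^{m},\qquad X_{\pm}\coloneqq\big((1\pm\delta a(u))u',\ u_{d+1}\big),\qquad f(\x)\coloneqq x_{d+1}.
\]
On the sphere $\|a\|_{C^{k}}\le Cm^{k}$. So these are small perturbations of the sphere with its height function, and they satisfy Assumption~\ref{as:inst}. Denote the two manifolds by $\M_{\pm}$. The point $(1+\delta)e_{1}$ lies on $\M_{+}$. A point of $\M_{-}$ at distance less than $\delta$ from it would have $\|u-e_{1}\|\le3\delta$. It would then have $a(u)\ge1-3m\delta>0$ and norm at most $1$, which is impossible. Hence $d_{H}(\M_{+},\M_{-})\ge\delta$.

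Let $R_{\theta}$ be the rotation by $\theta$ in the first two coordinates. It preserves $f$ because $d\ge2$. The law of $X_{+}$ is invariant under $R_{2\pi/m}$, and $R_{\pi/m}$ maps it to the law of $X_{-}$. For a measurable set $A$, the function $S(\x,y)\coloneqq\Prob((\x+\eta,y+\xi)\in A)$ is entire in $\x$, and $|S(\x+i\x',y)|\le e^{\|\x'\|^{2}/(2\sigma^{2})}$. Therefore
\[
G(\theta)\coloneqq\E\,S(R_{\theta}X_{+},u_{d+1})
\]
is entire, has period $2\pi/m$, and is bounded by $e^{m/(2\sigma^{2})}$ on the strip $|\operatorname{Im}\theta|\le\frac12\log m$. Its Fourier series contains only the frequencies $jm$ with $j\in\mathbb{Z}$. Shifting the contour bounds the corresponding coefficient by $e^{m/(2\sigma^{2})}m^{-|j|m/2}$. The probabilities of $A$ in the two instances thus differ by
\[
|G(0)-G(\pi/m)|\le Ce^{m/(2\sigma^{2})}m^{-m/2}=n^{-5/2+o(1)},
\]
and Lemma~\ref{lem:lecam} applies.
\end{proof}

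\subsection{Consequences for the Minimax Risks}

We write $A\doteq B$ if for every $\varepsilon>0$ there is an $n_{0}$ such that $n^{-\varepsilon}B\le A\le n^{\varepsilon}B$ for all $n\ge n_{0}$ and all $\tau\in[0,1]$.

\begin{thm}[Minimax rates]\label{thm:main}
Fix $D>d\ge2$, $k>2$, $\sigma>0$ and $L\ge L_{0}(d,k)$, and let $s=\min\{k-1,2k-d\}$. In the Gaussian model, for large $n$,
\begin{align}
\Rmin&\doteq n^{-\frac{k-1}{2k-2+d}}+\tau^{\frac{k-1}{2}},\label{eq:mainmin}\\
\Rcrit&\doteq\begin{cases}n_{d}^{-\frac{s}{2s+2d-2}}+\tau^{\frac{s}{2}},&k>d/2,\\ 1,&k\le d/2,\end{cases}\label{eq:maincrit}\\
\Rman&\ge c\Big(\frac{\log\log n}{\log n}\Big)^{k}.\label{eq:mainman}
\end{align}
Whenever the term in $\tau$ does not exceed the term in $n$, Eq.~\eqref{eq:mainmin} holds up to constant factors, and so does Eq.~\eqref{eq:maincrit} for $k>d-1$.
\end{thm}

\begin{proof}
For the upper bounds, apply Theorem~\ref{thm:min} with $h=\max\{n^{-2/(2k-2+d)},16\tau\}$, and Theorem~\ref{thm:crit} with $h=\max\{n_{d}^{-1/(s+d-1)},16\tau\}$. In the second case $nh^{d}/V(h)\ge ch^{-s}$. So the stochastic term and $\pi_{n}$ are $O(h^{s/2})$, and Eq.~\eqref{eq:err} bounds the bias. If $h>h_{0}$, or if $k\le d/2$ in Eq.~\eqref{eq:maincrit}, the trivial bound $2L$ suffices.

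The lower bound in Eq.~\eqref{eq:mainmin} follows from Lemmas~\ref{lem:lowA} and~\ref{lem:lowB}. The same lemmas give the lower bound in Eq.~\eqref{eq:maincrit} when $k\ge d-1$, since then $s=k-1$. Lemma~\ref{lem:lowA} loses only a constant factor, which proves the last assertion. If $d/2<k<d-1$, then $s=2k-d$ and $2s+2d-2=4k-2$, so Lemma~\ref{lem:lowC} applies. If $k\le d/2$, use the construction of Lemma~\ref{lem:lowC} with a smoothness $k'>d/2$ in place of $k$. Its perturbations also tend to zero in the weaker norms, so both instances belong to the class with smoothness $k$. The resulting exponent tends to $0$ as $k'\downarrow d/2$ and $\varepsilon\downarrow0$. Finally, Eq.~\eqref{eq:mainman} is Lemma~\ref{lem:lowD}.
\end{proof}

\section{Conclusions}

We determined the minimax exponents for optimization over a sampled manifold in the noise model of \cite{SAS}, for a fixed noise level in the points and every noise level in the costs. With accurate costs, the minimizer can be found from polynomially many samples, and so can all the critical points exactly when $k>d/2$. The manifold itself requires exponentially many samples. Hence the accuracy with which the feasible set can be learned does not limit the accuracy with which one can optimize over it.

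Several questions remain. Our estimators separate critical points by their values, so they do not cover symmetric costs such as the Rayleigh quotient on the sphere. They also use $d$, $k$, $L$ and a bound on $\tau$, and adaptive choices of $h$ and $\kappa$ would be useful. Finally, we kept $\sigma$ fixed. As $\sigma\to0$, local methods such as MMLS become accurate, and an optimal method should presumably localize in space and in cost at the same time.

\begin{thebibliography}{99}
\small
\bibitem{AGT} A. Akhavan, D. Gogolashvili and A. B. Tsybakov, \emph{Estimating the minimizer and the minimum value of a regression function under passive design}, arXiv:2211.16457.
\bibitem{BKY} V.-E. Brunel, J. M. Klusowski and D. Yang, \emph{Estimation of convex supports from noisy measurements}, arXiv:1804.09879.
\bibitem{CL} R. J. Carroll and K.-C. Li, \emph{Measurement error regression with unknown link: dimension reduction and data visualization}, J. Amer. Statist. Assoc. 87 (1992).
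\bibitem{DPP} R.-A. Dragomir, F. Portier and V. Priser, \emph{Importance sampling optimization with Laplace principle}, arXiv:2604.02882.
\bibitem{FT} J. Fan and Y. K. Truong, \emph{Nonparametric regression with errors in variables}, Ann. Statist. 21 (1993).
\bibitem{FGLMN} C. Fefferman, A. Gangopadhyay, M. Lassas, J. Marty and H. Narayanan, \emph{Denoising data using convex relaxations}, arXiv:2605.02327.
\bibitem{FILN} C. Fefferman, S. Ivanov, M. Lassas and H. Narayanan, \emph{Fitting a manifold to data in the presence of large noise}, arXiv:2312.10598.
\bibitem{GPVW} C. R. Genovese, M. Perone-Pacifico, I. Verdinelli and L. Wasserman, \emph{Manifold estimation and singular deconvolution under Hausdorff loss}, Ann. Statist. 40 (2012), 941--963.
\bibitem{Hormander} L. H\"ormander, \emph{The analysis of linear partial differential operators I}, 2nd ed., Springer, 1990.
\bibitem{KSDHD} A. Kharitenko, Z. Shen, R. De Santi, N. He and F. D\"orfler, \emph{Landing with the score: Riemannian optimization through denoising}, arXiv:2509.23357.
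\bibitem{LY} R. Li and Z. Yao, \emph{Curvature-driven manifold fitting under unbounded isotropic noise}, arXiv:2601.10133.
\bibitem{MM} I. McPherson and M. Maggioni, \emph{Computing Fr\'echet means on unknown submanifolds of Riemannian manifolds}, arXiv:2610.22592.
\bibitem{Pait} F. M. Pait, \emph{The barycenter method for direct optimization}, arXiv:1801.10533.
\bibitem{Pincus} M. Pincus, \emph{A closed form solution of certain programming problems}, Oper. Res. 16 (1968).
\bibitem{Schennach} S. M. Schennach, \emph{Estimation of nonlinear models with measurement error}, Econometrica 72 (2004).
\bibitem{SAS} B. Shustin, H. Avron and B. Sober, \emph{Manifold free Riemannian optimization}, arXiv:2209.03269.
\bibitem{SL} B. Sober and D. Levin, \emph{Manifold approximation by moving least-squares projection (MMLS)}, Constr. Approx. 52 (2020).
\bibitem{Tsybakov} A. B. Tsybakov, \emph{Introduction to nonparametric estimation}, Springer, 2009.
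\bibitem{VH} L. Van Hove, \emph{The occurrence of singularities in the elastic frequency distribution of a crystal}, Phys. Rev. 89 (1953).
\bibitem{Wang} Y. Wang, \emph{Jump and sharp cusp detection by wavelets}, Biometrika 82 (1995).
\bibitem{WY} Y. Wu and P. Yang, \emph{Optimal estimation of Gaussian mixtures via denoised method of moments}, Ann. Statist. 48 (2020).
\bibitem{YSLY} Z. Yao, J. Su, B. Li and S.-T. Yau, \emph{Manifold fitting}, arXiv:2304.07680.
\bibitem{YN} K. M. Yim and V. Nanda, \emph{Topological inference of the Conley index}, arXiv:2206.10198.
\end{thebibliography}

\appendix

\section{Missing Proofs}\label{app:proofs}

Both expansions are proved by comparison with a polynomial model at the critical point $\p$. Pairing $\Phi$ with unit vectors, we may assume that it is real valued. In the chart at $\p$, put
\[
F\coloneqq f\circ\varphi_{\p}-f(\p),\qquad a\coloneqq(\Phi\circ\varphi_{\p})\,p_{\p}.
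\]
Let $F^{0}$ and $a^{0}$ be their Taylor polynomials at $0$, of degrees $\lceil k\rceil-1\ge2$ and $\lceil k\rceil-2\ge1$ respectively. For $\rho\le1/(2L)$, Taylor's theorem gives the following bounds on the ball $B_{2}$:
\begin{equation}\label{eq:taylor}
\|(F-F^{0})(\rho\,\cdot)\|_{C^{k}}\le C\rho^{k},\qquad\|(a-a^{0})(\rho\,\cdot)\|_{C^{k-1}}\le C\rho^{k-1},\qquad\|a^{0}(\rho\,\cdot)\|_{C^{k}}\le C\rho^{e}.
\end{equation}
Fix a small constant $\rho_{0}$ such that $\|\nabla F(u)\|$ and $\|\nabla F^{0}(u)\|$ are at least $\|u\|/(2L)$ on $B_{2\rho_{0}}$. We split each expectation into a \emph{local part}, with the cutoff $\chi(u/\rho_{0})$, and an \emph{outer part}.

\subsection{Proof of Lemma~\ref{lem:laplace}}

\begin{proof}
Suppose that $f(\x)-f(\x^{\star})\le\delta$ for a small $\delta$. A gradient step in the chart at $\x$ shows that $\|\grad f(\x)\|\le C\sqrt{\delta}$. So $\x$ is within $C\sqrt{\delta}$ of a critical point, which must be $\x^{\star}$ because the critical values are separated. It follows that $f-f(\x^{\star})\ge c$ on the support of the outer part, and this part is $O(e^{-c/T})$.

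For small $\rho_{0}$, both $F$ and $F^{0}$ are at least $c\|u\|^{2}$ on $B_{2\rho_{0}}$. By Eq.~\eqref{eq:taylor}, replacing $(F,a)$ by $(F^{0},a^{0})$ changes the local part by at most
\[
C\int e^{-c\|u\|^{2}/T}\Big(\|u\|^{k-1}+\frac{\|u\|^{k+e}}{T}\Big)du\le C\,T^{d/2}\,T^{(k-2+e)/2}.
\]
The integral that remains has a smooth phase and amplitude with uniformly bounded derivatives. Lemma~\ref{lem:sp} with $\lambda=1/T$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:osc}}

\begin{proof}
The function $\psi$ is a Schwartz function, and all its moments vanish because $\omega$ vanishes near $0$. So Lemma~\ref{lem:regular} applies to it.

\emph{The outer part.} A ball of small radius $\rho_{1}$ centered on $\M$ has $\mu$-measure at least $c\rho_{1}^{d}$. Thus $\M$ is covered by a bounded number of such balls, and ambient bump functions give a subordinate partition of unity with bounded $C^{k}$ norms in the charts. Take $\rho_{1}$ to be a small enough constant. Then each piece of the outer part is of one of two kinds. Either $\|\grad f\|\ge c$ on a fixed neighborhood of it, and it contributes $O(h^{k})$ by Lemma~\ref{lem:regular}. Or it lies close to a critical point $\p'\ne\p$. In that case $|f(\p')-t|\ge1/(2L)$, so $|f-t|\ge1/(4L)$ on the piece, and it contributes $O(h^{k})$ by the decay of $\psi$. Note that $h^{k}\le Ch^{d/2}\Err_{e}(h)$.

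\emph{Comparison with the model.} Let $\chi_{1}(v)\coloneqq\chi(v)-\chi(2v)\ge0$, which is supported in $1/4\le\|v\|\le1$. Write
\[
\chi(u/\rho_{0})=\chi(u/\rho_{*})+\sum_{\rho}\chi_{1}(u/\rho),
\]
where $\rho$ runs over $\rho_{0},\rho_{0}/2,\dots,2\rho_{*}$ and $\sqrt{h}\le\rho_{*}<2\sqrt{h}$. We bound the effect of replacing $(F,a)$ by $(F^{0},a^{0})$ in each piece. On the central piece we use that $\psi$ is bounded and Lipschitz. By Eq.~\eqref{eq:taylor} the effect is at most
\[
C\rho_{*}^{d}\big(\rho_{*}^{k-1}+\rho_{*}^{k+e}/h\big)\le Ch^{k}\rho_{*}^{d-2-k+e}.
\]
On the piece of radius $\rho$, substitute $u=\rho v$ and put
\[
G\coloneqq\rho^{-2}F^{0}(\rho\,\cdot),\qquad R\coloneqq\rho^{-2}(F-F^{0})(\rho\,\cdot),\qquad b\coloneqq\chi_{1}\,a(\rho\,\cdot),\qquad b^{0}\coloneqq\chi_{1}\,a^{0}(\rho\,\cdot).
\]
On the annulus $1/8<\|v\|<2$, the polynomial $G$ has bounded coefficients and $\|\nabla G\|\ge c$. Also $\|R\|_{C^{k}}\le C\rho^{k-2}$, which is as small as we wish if $\rho_{0}$ is small. Use the notation of Lemma~\ref{lem:regular}, with the width $\delta=h/\rho^{2}$ and the level $(t-f(\p))/\rho^{2}$. The effect of the replacement is
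\[
\rho^{d}\Big|I(G+R,b-b^{0})+I(G+R,b^{0})-I(G,b^{0})\Big|\le C\rho^{d}\Big(\frac{h}{\rho^{2}}\Big)^{k}\big(\rho^{k-1}+\rho^{k-2+e}\big)\le Ch^{k}\rho^{d-2-k+e}.
\]
The sum over all the pieces is $O(h^{d/2}\Err_{e}(h))$.

\emph{The model integral.} What remains is
\[
\int\omega(\lambda)e^{-i\lambda\theta}\int e^{i(\lambda/h)F^{0}(u)}\chi(u/\rho_{0})\,a^{0}(u)\,du\,d\lambda .
\]
Apply Lemma~\ref{lem:sp} to the inner integral, and let $a_{j}(\Phi)$ be its coefficients. They do not depend on $\omega$, $h$ or $t$, and they have the stated properties. The remainder is $O(h^{d/2+J+1})$. This proves Eq.~\eqref{eq:osc}.

\emph{The second moment.} Use the same decomposition with $\Phi=1$. The central piece contributes $O(h^{d/2})$ to Eq.~\eqref{eq:var}. By the bound on the density in Lemma~\ref{lem:regular}, the piece of radius $\rho$ contributes $O(\rho^{d}\cdot h/\rho^{2})$, and the outer part contributes $O(h)$. The sum is $O(V(h))$.

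\emph{The Hessian.} Let $k>3$, so that $a^{0}$ retains the quadratic terms of $a$, and put $E\coloneqq\mathrm{D}\varphi_{\p}(0)$. For $\Phi=(\x-\p)(\x-\p)^{\T}$ we have $a^{0}(u)=p_{\p}(0)Euu^{\T}E^{\T}+O(\|u\|^{3})$. The formula for $a_{1}$ in Lemma~\ref{lem:sp} gives $a_{1}(\Phi)=i\,a_{0}(1)\,E\,\nabla^{2}F(0)^{-1}E^{\T}$. Since $\p$ is a critical point and $E$ is an isometry onto $T_{\p}\M$, this is Eq.~\eqref{eq:a1}.
\end{proof}

\section{Background Materials and Additional Claims}

\subsection{Oscillatory Integrals}

We first recall the method of stationary phase, for the phases $F$ and $iF$.

\begin{lemma}[Based on Theorem 7.7.5 from \cite{Hormander}]\label{lem:sp}
Let $F$ be smooth and real near the closure of a ball $B\subset\R^{d}$ centered at $0$. Assume that $F(0)=0$, $\nabla F(0)=0$ and $\|\nabla F(u)\|\ge c\|u\|$ on $B$, and put $H=\nabla^{2}F(0)$. Let $a$ be smooth with compact support in $B$. Then for every $J$ and all $\lambda\ge1$,
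\[
\int e^{i\lambda F}a\,du=\lambda^{-d/2}\Big(\sum_{j=0}^{J}a_{j}\lambda^{-j}+O(\lambda^{-J-1})\Big).
\]
The coefficients are linear in $a$, and $a_{0}=c_{H}\,a(0)$ with $c_{H}=(2\pi)^{d/2}|\det H|^{-1/2}e^{i\pi\operatorname{sgn}(H)/4}$. If $a$ and $\nabla a$ vanish at $0$, then $a_{1}=\frac{i}{2}c_{H}\operatorname{tr}(H^{-1}\nabla^{2}a(0))$. If $F\ge0$, then $\int e^{-\lambda F}a\,du$ has an expansion of the same form, with leading coefficient $|c_{H}|\,a(0)$. The coefficients and remainders are bounded in terms of $c$, $B$, $J$ and finitely many derivatives of $F$ and $a$.
\end{lemma}

Away from the critical points we need an estimate that uses only $k$ derivatives.

\begin{lemma}[Regular level sets]\label{lem:regular}
Let $U\subset\R^{d}$ be open and bounded, and let $b$ be supported in a compact set $U'\subset U$. Let $G:U\to\R$ satisfy $\|G\|_{C^{k}}\le A$ and $\|\nabla G\|\ge1/A$. Let $\psi$ be a Schwartz function all of whose moments vanish. For a width $\delta>0$ and a level $t\in\R$, put
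\[
I(G,b)\coloneqq\int\psi\Big(\frac{G(v)-t}{\delta}\Big)b(v)\,dv .
\]
\begin{enumerate}
\item The push-forward of $b\,dv$ under $G$ has a density $g$ with $\|g\|_{C^{k-1}}\le C\|b\|_{C^{k-1}}$, and $|I(G,b)|\le C\delta^{k}\|b\|_{C^{k-1}}$.
\item If moreover $\|G\|_{C^{k+1}}\le A$ and $\|R\|_{C^{k}}\le c$, then $|I(G+R,b)-I(G,b)|\le C\delta^{k}\|R\|_{C^{k}}\|b\|_{C^{k}}$.
\end{enumerate}
Here $c$ depends only on $d$, $k$, $A$, the diameter of $U$ and $\dist(U',\partial U)$, and $C$ depends in addition on $\int|\psi(y)||y|^{k-1}dy$.
\end{lemma}

\begin{proof}
For any $g\in C^{k-1}(\R)$, subtracting the Taylor polynomial at $t$ and using the vanishing moments gives
\begin{equation}\label{eq:moments}
\Big|\int\psi\Big(\frac{y-t}{\delta}\Big)g(y)\,dy\Big|\le C\delta^{k}\|g\|_{C^{k-1}}.
\end{equation}
By a partition of unity and the inverse function theorem, we may use $G$ as the first coordinate. The Jacobian has one derivative fewer than $G$. So this changes the relevant norms of $b$ and $R$ by bounded factors, and we may assume that $G(v)=v_{1}$, where $v=(v_{1},v')$. Then $g(y)=\int b(y,v')\,dv'$, and the first claim follows from Eq.~\eqref{eq:moments}.

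For the second claim, multiply $R$ by a cutoff that equals $1$ on the support of $b$, so that $R$ is defined on $\R^{d}$. Since $R$ is small, $v\mapsto(v_{1}+R(v),v')$ is a $C^{k}$ diffeomorphism whose inverse has bounded derivatives up to this order. Write the inverse as $(y,v')\mapsto(y+S(y,v'),v')$. The function $S$ is the composition of $-R$ with this inverse, so $\|S\|_{C^{k}}\le C\|R\|_{C^{k}}$. The densities of the push-forwards under $G+R$ and under $G$ differ by
\[
\int\Big[b(y+S,v')(1+\partial_{y}S)-b(y,v')\Big]dv'
=\int\Big[b(y+S,v')\,\partial_{y}S+S\int_{0}^{1}\partial_{1}b(y+rS,v')\,dr\Big]dv' .
\]
The $C^{k-1}$ norm of this function is at most $C\|S\|_{C^{k}}\|b\|_{C^{k}}$, and Eq.~\eqref{eq:moments} completes the proof.
\end{proof}

\subsection{The Two-Point Method}

\begin{lemma}[Le Cam; see Chapter 2 of \cite{Tsybakov}]\label{lem:lecam}
Suppose that the targets of two instances are at distance $\Delta$ in the metric used as the loss, and that one observation has the densities $q_{0}$ and $q_{1}$ respectively. Let $D_{\chi^{2}}(q_{1}\|q_{0})\coloneqq\int(q_{1}-q_{0})^{2}/q_{0}$. If $n\TV(q_{0},q_{1})\le1/2$ or $nD_{\chi^{2}}(q_{1}\|q_{0})\le1/2$, then the laws of $n$ independent observations are within total variation $1/2$, and every estimator has expected error at least $\Delta/4$ on one of the two instances.
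\end{lemma}

\end{document}
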